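# Optimal Activation Functions for Two-Layer Networks after a Given Number of Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Bento found the Activation Functions (AFs) that minimize a combination of test error and sensitivity for Random Features Regression (RFR), and asked what happens when the first layer is trained. We study this problem for a wide two-layer network with fixed output weights, trained by $T$ steps of plain gradient descent on the square loss. For single-index targets in the proportional regime, and AFs that do not depend on the dimension, we find the optimal value exactly for every $T$. It is the value of Bayes approximate message passing after $T$ iterations, with the first iteration forced to be affine in the labels. If the AF may depend on the dimension, the optimal value after two steps is the Bayes risk, for every rotation-invariant prior and every sample size. One step is in general not enough.

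## 1 Introduction

When the first layer of a network is frozen, the AF has little room to matter. In the proportional regime the test error of the RFR model depends on the AF through three Gaussian moments, and only the linear part of the target is learnt (Mei & Montanari, 2022). Wang & Bento (2023) used this reduction to compute optimal AFs. They proposed doing the same when the first layer is trained, even for a single gradient step.

Once the weights move, the whole graph of the AF enters the dynamics. Existing analyses fix an AF and then describe one step (Ba et al., 2022), two steps (Moniri & Hassani, 2026), or a bounded number of steps (Dandi et al., 2024). Bayes Approximate Message Passing (AMP) bounds the accuracy of all first-order methods (Celentano et al., 2020), and networks with particular AFs fall well short of that bound (Montanari & Wang, 2026; Montanari & Zhou, 2026). These works do not tell us how much of the gap is due to the AF.

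We compute the optimum over AFs as a function of the number of steps. The architecture, the random initialization, the loss and the step size are all fixed in advance. Our conclusions are these.

1. In the proportional regime, the optimal value after $T$ steps is given by a scalar recursion (Theorem 3).
2. With a nearly optimal AF, each gradient step after the first is worth one full iteration of Bayes AMP. The first step is worth one linear estimator.
3. If the AF may depend on the dimension, two steps come arbitrarily close to the Bayes risk (Theorem 4). One step does not, even for linear targets (Theorem 5).
4. Optimizing the AF and letting the dimension grow do not commute. For phase retrieval, one order learns nothing and the other gives zero error.

### 1.1 Problem set up

The inputs $x_1,\dots,x_n$ and the test point $x$ are i.i.d. uniform on $\mathbb S^{d-1}(\sqrt d)$, with $d\ge2$. The labels are $y_k=f_d(x_k)+\epsilon_k$. The target $f_d$ may be random and satisfies $\mathbb E f_d(x)^2<\infty$. The noise is i.i.d. and centered, with variance $\tau^2$. Target, inputs and noise are independent. We write

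$$u_k=x_k/\sqrt d,\qquad u=x/\sqrt d,\qquad K_{jk}=\langle u_j,u_k\rangle,\qquad z_k=\langle u_k,u\rangle .$$

The initial weights $\theta_1^0,\dots,\theta_N^0$ are i.i.d. uniform on $\mathbb S^{d-1}(\sqrt d)$, as in the RFR model. For an arbitrary fixed $\eta>0$, the network and its training are

$$f_N^t(x)=\frac1N\sum_{i=1}^N\sigma(\langle\theta_i^t,u\rangle),\qquad \theta_i^{t+1}=\theta_i^t+\eta\sum_{k=1}^n\big(y_k-f_N^t(x_k)\big)\,\sigma'(\langle\theta_i^t,u_k\rangle)\,u_k. \tag{1}$$

This is full-batch gradient descent on $\frac12\sum_k(y_k-f(x_k))^2$ with the mean-field step size $\eta N$. An AF is *admissible* if it is smooth and $\sigma,\sigma',\sigma''$ are bounded.

For $\alpha\in[0,1)$ we use the objective of Wang & Bento,

$$L(f)=(1-\alpha)\,\mathbb E_x\big(f(x)-f_d(x)\big)^2+\alpha\,\|\mathbb E_x\nabla f(x)\|^2, \tag{2}$$

with the gradient taken along the sphere. Norms of functions of $x$ are $L^2$ norms on the sphere. Integration by parts gives $\|\mathbb E_x\nabla f\|^2=c_d\|\Pi f\|^2$, where $c_d=(1-1/d)^2$ and $\Pi$ is the projection onto linear functions.

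**Our question is:** *How small can the AF make $L$ after exactly $T$ steps?*

It has two versions, with infima over admissible AFs:

$$L_T^{\rm fix}=\inf_\sigma\ \lim_{d\to\infty}\mathbb E\,L(f_N^T),\qquad\qquad L_T^{(n,d)}=\inf_\sigma\ \lim_{N\to\infty}\mathbb E\,L(f_N^T). \tag{3}$$

In the first, $n$ and $N$ grow with $d$ while the AF stays fixed. This is the order of limits used for the RFR model. In the second, $n$ and $d$ are fixed. In both, the AF may depend on the law of the problem, but not on the sample or the initial weights. Related work is reviewed in Appendix A.

## 2 Background on the asymptotic properties of gradient descent

This section puts known tools in the form that we need. Short derivations are in Appendix B.1. The next two assumptions apply only to statements in which $d\to\infty$.

**Assumption 1.** $n/d\to\psi\in(0,\infty)$, and $N\to\infty$ at any rate.

**Assumption 2.** $f_d(x)=g(\langle\beta,u\rangle)$ with $\|\beta\|=\sqrt d$. The link $g$ is continuous almost everywhere, grows at most polynomially, and is not almost everywhere constant. The law of the noise does not depend on $d$ and has all moments.

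Let $Z\sim\mathcal N(0,1)$ and $Y=g(Z)+\epsilon$. We write $g=\sum_kg_kh_k$ in the orthonormal Hermite basis.

### 2.1 The infinite-width limit

For a given sample, draw one initial weight $\theta^0$ and set

$$f_\infty^t(x)=\mathbb E_{\theta^0}\,\sigma(\langle\theta^t,u\rangle),\qquad \theta^{t+1}=\theta^t+\eta\sum_k\big(y_k-f_\infty^t(x_k)\big)\sigma'(\langle\theta^t,u_k\rangle)u_k. \tag{4}$$

The usual coupling argument (Mei et al., 2018) gives a bound that does not involve the dimension.

**Lemma 1.** *Fix an admissible $\sigma$ and numbers $\eta,T,M$. There is a sequence $\delta_N\to0$ with the following property. If $n/d$, $d/n$, $\|K\|_{\rm op}$ and $\frac1n\sum_ky_k^4$ are at most $M$, then $\mathbb E\|f_N^T-f_\infty^T\|^2\le\delta_N$, where the expectation is over the initial weights.*

By dominated convergence, $L_T^{(n,d)}=\inf_\sigma\mathbb E L(f_\infty^T)$.

### 2.2 Asymptotic test error and sensitivity

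The limit $d\to\infty$ describes a typical pair made of one training sample and one neuron. Take a copy $\epsilon$ of the noise and independent standard normal variables

$$Z,\bar\Gamma_1,\bar\Gamma_2,\dots\qquad\text{and}\qquad H^0,\tilde\Gamma_1,\tilde\Gamma_2,\dots$$

The first list and $\epsilon$ generate the *shared* $\sigma$-field $\mathcal A$, which is common to all neurons. The second list generates the *private* $\sigma$-field $\mathcal B$. For $C\in L^2=L^2(\mathcal A\vee\mathcal B)$, write $\bar C=\mathbb E_{\mathcal A}C=\mathbb E[C\mid\mathcal A]$ and $\tilde C=C-\bar C$.

Let $\mathsf P$ be the orthogonal projection onto the closed span of all the normal variables. Let $\mathsf G$ be any linear isometry of $L^2$ that maps $L^2(\mathcal A)$ onto the closed span of the $\bar\Gamma_j$, and its orthogonal complement onto the closed span of the $\tilde\Gamma_j$. Define

$$\mathsf J=\sqrt\psi\,\mathsf G+\psi\,\mathsf P,\qquad \mathsf K=I+\sqrt\psi\,\mathsf G^*+\mathsf J .$$

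These bounded operators commute with $\mathbb E_{\mathcal A}$. The operator $\mathsf K$ represents multiplication by the Gram matrix $K$. The operator $\mathsf J$ represents evaluation at a test point.

**Proposition 2 (state evolution).** *Let Assumptions 1 and 2 hold, let $\sigma$ be admissible, and define*

$$C^t=\eta\big(Y-\mathbb E_{\mathcal A}\sigma(H^t)\big)\sigma'(H^t),\qquad H^{t+1}=H^t+\mathsf KC^t,\qquad F=\mathbb E_{\mathcal A}\,\sigma\Big(H^0+\sum_{t<T}\mathsf JC^t\Big). \tag{5}$$

*Then $\mathbb E L(f_N^T)$ converges to $\mathcal L(F)=(1-\alpha)\mathbb E(F-g(Z))^2+\alpha\,\mathbb E(\mathsf PF)^2$.*

### 2.3 The Bayes AMP recursion

For $q\in[0,1)$ let $W_q=qZ+\sqrt{q(1-q)}\,Z'$, with $Z'$ an independent standard normal. Put

$$S_q=\frac{\mathbb E[Z-W_q\mid Y,W_q]}{1-q},\qquad \mathcal I(q)=\mathbb E S_q^2,\qquad \mathcal M(q)=\frac{\psi\,\mathcal I(q)}{1+\psi\,\mathcal I(q)}. \tag{6}$$

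After $t$ iterations, Bayes AMP has limiting squared correlation $q_t^{\rm AMP}$ with $\beta$, where $q_0^{\rm AMP}=0$ and $q_{t+1}^{\rm AMP}=\mathcal M(q_t^{\rm AMP})$. For Gaussian inputs, a Gaussian prior and links of linear growth, no Lipschitz first-order method does better in $t$ iterations (Celentano et al., 2020, Theorem 1). We use this fact only to interpret our results.

### 2.4 Scope and limitations of the model

The network (1) is that of Montanari & Wang (2026), with equal output weights and no biases. Unlike in the RFR model, the second layer is not refitted by ridge regression. A refit cannot improve the value in Theorem 4, but it could improve the one in Theorem 3.

We construct AFs that approach the infima in (3), and we do not claim that the infima are attained. These AFs have structure on widely separated scales, and we give no bound on the width that they need. They mark the limits of AF design and are not proposals for practice.

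## 3 Main results

Section 3.1 computes $L_T^{\rm fix}$, and Section 3.2 treats $L_T^{(n,d)}$. We sketch each argument here and give complete proofs in Appendix B.

### 3.1 Optimal activation functions that do not depend on the dimension

**Theorem 3.** *Let Assumptions 1 and 2 hold. Define*

$$q_1=\frac{\psi g_1^2}{\psi g_1^2+\operatorname{Var}Y},\qquad q_{t+1}=\mathcal M(q_t).$$

*For every $T\ge1$ and every $\eta>0$,*

$$L_T^{\rm fix}=\ell(q_T),\qquad\text{where}\qquad \ell(q)=(1-\alpha)\Big(\sum_{k\ge1}g_k^2(1-q^k)+\alpha g_1^2q\Big). \tag{7}$$

**Remark 1.** The map $\mathcal M$ is nondecreasing (Lemma 8), and $g_1^2/\operatorname{Var}Y\le\mathcal I(0)$ by Cauchy–Schwarz. Hence

$$q_{T-1}^{\rm AMP}\le q_T\le q_T^{\rm AMP}.$$

The second inequality is an equality when $\mathbb E[Z\mid Y]$ is affine in $Y$. This covers binary labels, and linear targets with Gaussian noise.

*Proof's main ideas.* The average of the weights evolves as a first-order method whose first step is affine in the labels. The lower bound follows from this.

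For the upper bound we must carry out Bayes AMP without wasting a step. AMP applies a new function, at each iteration, to the label and past preactivations of each sample. The AF sees only one real number, the current preactivation. It is also unclear that its value and its slope can be chosen separately.

We make the weights grow at each step, so that the size of a preactivation tells the time. We then add very narrow and very steep ramps to the AF. A few neurons hit these ramps on any given sample and are thrown far away. We prove that, as a result, the *distribution across neurons* of the next preactivation records the whole history of the sample. Every square-integrable function of that history can be approximated by an average over neurons (Lemma 10). Finally, a plateau in the AF holds the residual nearly constant, and this leaves the slope free to produce the AMP update. ∎

### 3.2 Optimal activation functions for a given dimension

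The value of $\mathbb E L(f_N^T)$ does not change if $f_d$ is composed with a uniformly random orthogonal map. We therefore assume here that the law of $f_d$ is invariant under such maps.

Let $\bar f$ be the posterior mean of $f_d$ given the sample, and put

$$f^\star=\bar f-\frac{\alpha c_d}{1-\alpha+\alpha c_d}\,\Pi\bar f,\qquad L_{\rm Bayes}=(1-\alpha)\,\mathbb E\|f_d-\bar f\|^2+\frac{(1-\alpha)\alpha c_d}{1-\alpha+\alpha c_d}\,\mathbb E\|\Pi\bar f\|^2 .$$

Completing the square shows that every predictor $f$ satisfies

$$\mathbb E L(f)=L_{\rm Bayes}+(1-\alpha)\,\mathbb E\|f-f^\star\|^2+\alpha c_d\,\mathbb E\|\Pi(f-f^\star)\|^2. \tag{8}$$

An *invariant rule* is a square-integrable prediction $a(K,y,z)$, where $a$ is Borel and is unchanged when the samples are relabelled. The minimizer in (8) is unique, so it shares the symmetries of the problem. Thus $f^\star(x)$ is an invariant rule.

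**Theorem 4.** *Fix $n\ge1$, $d\ge2$, $\eta>0$ and $T\ge2$. For every invariant rule and every $\delta>0$, some admissible AF satisfies $\mathbb E\big(f_\infty^T(x)-a(K,y,z)\big)^2\le\delta$. Consequently*

$$L_T^{(n,d)}=L_{\rm Bayes}\qquad\text{for all }T\ge2 .$$

**Theorem 5.** *Let $4\le n<d$. Let $f_d(x)=\langle\beta,u\rangle$ with $\beta\sim\mathcal N(0,I_d)$, and let the noise be Gaussian with $\tau>0$. Then $L_1^{(n,d)}>L_{\rm Bayes}$, and the gap is bounded below uniformly in $\eta$.*

*Proofs' main ideas.* In fixed dimension, a small fast ripple on the AF makes the slopes in (4) behave like i.i.d. variables whose law we can choose. One step then computes any symmetric function of the $n$ products of a residual with $z_k$. We use the first step to write a code for each sample's label and Gram row into the order of magnitude of its residual. The second step decodes all the codes at once.

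After one step, the output depends on $K$ only through the law of the initial preactivations. It therefore solves a linear partial differential equation in $K$, and the Bayes predictor does not. ∎

### 3.3 Important observations

**Observation 1.** After one step, with $\alpha=0$, the best test error over fixed AFs is

$$\sum_{k\ge1}g_k^2\Big[1-\Big(\frac{\psi g_1^2}{\psi g_1^2+\operatorname{Var}Y}\Big)^k\Big].$$

If $g_1\ne0$, this tends to $0$ as $\psi\to\infty$, so the non-linear part of the target is learnt. If $g_1=0$, no fixed AF beats a constant predictor in one step. In that case $T$ steps are worth exactly $T-1$ iterations of Bayes AMP.

**Observation 2.** Take $g(z)=F_1z$ and Gaussian noise, with $\rho=F_1^2/\tau^2$. Then $e_t=1-q_t$ satisfies

$$e_0=1,\qquad e_{t+1}=\frac{e_t+1/\rho}{e_t+1/\rho+\psi},\qquad L_T^{\rm fix}=(1-\alpha)F_1^2\big(e_T+\alpha(1-e_T)\big).$$

For $F_1=1$, $\psi=\tau^2=10$ and $\alpha=0$, the limit as $T\to\infty$ is $0.512$ to three decimals. This is the optimal RFR value reported in Figure 1(C) of Wang & Bento (2023).

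**Observation 3.** Take $g(z)=z^2-1$, $\tau=\alpha=0$ and $\psi>2$. Here $g_1=\mathcal I(0)=0$, so $q_T=0$ for all $T$. On the other hand, $2d-1$ generic samples determine $\beta$ up to sign (Balan et al., 2006), so the Bayes risk is zero. For every $T\ge2$,

$$L_T^{\rm fix}=\operatorname{Var}Y=2,\qquad\qquad \lim_{d\to\infty}L_T^{(n,d)}=0 .$$

Lower bounds for first-order methods therefore need their hypothesis that the non-linearities do not vary freely with $d$, even for a two-layer network trained for two steps.

## 4 Conclusion and future work

We determined what the choice of AF can achieve in a given number of gradient steps. Fixed AFs match Bayes AMP step for step after a linear start. AFs tuned to the dimension approach the Bayes risk in two steps, and two is the smallest number that always works.

The exact value of $L_1^{(n,d)}$ remains open. So does Theorem 3 with a refitted second layer. It would also be useful to know the optimum under a budget on the norm of the AF or on the width, which would measure the price of simplicity.

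## Appendix A. More on related work

Optimal AFs for a frozen first layer were derived by Wang & Bento (2023) and by Demir & Doğan (2023). Bean et al. (2013) and Aubin et al. (2020) optimize the loss or the regularizer of a linear model.

Dandi et al. (2024) observed that reusing a batch lets a label enter its own preactivation. The network then transforms the labels implicitly. As Troiani et al. (2024) explain, two steps weakly recover the directions found by one AMP iteration, up to a restriction to polynomial transformations. We use the same self-interaction. Those results say which directions acquire some correlation, while Theorem 3 gives the best possible error after each step. Our lower bound adapts the orthogonalization argument of Montanari & Wu (2022).

Gradient descent can emulate general learning algorithms when the architecture or the initial weights are designed (Finn & Levine, 2018; Abbe & Sandon, 2020; Abbe et al., 2021). Random initialization imposes symmetries that limit this (Abbe & Boix-Adserà, 2022). Theorems 4 and 5 ignore computational cost and determine the exact number of steps needed with one hidden layer.

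Several devices in our proofs have earlier sources. Maiorov & Pinkus (1999) store many functions in separate parts of one AF. Haas et al. (2023) add small fast oscillations to an AF. Zaheer et al. (2017) use power sums to represent symmetric functions. The equation in Appendix B.5 is analogous to the range condition of John (1938) for the X-ray transform.

## Appendix B. Proofs

For $a\in\mathbb R^n$ we write $\|a\|_n^2=\frac1n\sum_ka_k^2$, with inner product $\langle\cdot,\cdot\rangle_n$, and similarly in $\mathbb R^d$. The symbol $\circ$ is the coordinatewise product. The matrix $U$ has rows $u_k$, so $K=UU^\top$.

### B.1 Proofs for Section 2

**Proof of Lemma 1.** Run (4) from each $\theta_i^0$ and call the result $\vartheta_i^t$. Given the sample, these vectors are i.i.d. Let $\Delta_t=\mathbb E\|\theta_1^t-\vartheta_1^t\|_d^2$, so $\Delta_0=0$. Constants $c$ depend only on $\sigma,\eta,M$.

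Since $\sigma$ is bounded and Lipschitz, the mean squared difference between $f_N^t$ and $f_\infty^t$ is at most $c(\Delta_t+1/N)$. This holds both on the training points and on the sphere.

Let $r$ be the residual vector of $f_\infty^t$, and let $v=\sigma'(U\theta_1^t)-\sigma'(U\vartheta_1^t)$. The entries of $v$ are bounded, so Cauchy–Schwarz gives $\|r\circ v\|_n^2\le c\|v\|_n$. Therefore $\Delta_{t+1}\le c(\Delta_t+\Delta_t^{1/2}+1/N)$, and the lemma follows by induction. ∎

**Proof of Proposition 2.** *Step 1: the limit system for fixed $N$.* Enlarge the probability space so that it carries $N$ independent copies $\mathcal B_i$ of the private variables, and one more sequence of normal variables. The spaces $L^2(\mathcal A\vee\mathcal B_i)\ominus L^2(\mathcal A)$ are mutually orthogonal. Let $\mathsf G$ act on each $L^2(\mathcal A\vee\mathcal B_i)$ as before. Let it map the orthogonal complement of their sum isometrically into the span of the extra variables. Define

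$$C_i^t=\eta\Big(Y-\frac1N\sum_j\sigma(H_j^t)\Big)\sigma'(H_i^t),\qquad H_i^{t+1}=H_i^t+\mathsf KC_i^t. \tag{9}$$

We claim that the empirical law of the rows of $(U\beta,y,(U\theta_i^t)_{i,t})$ converges to the law of $(Z,Y,(H_i^t)_{i,t})$, in the 2-Wasserstein distance and in probability. We use the conditioning method of Bolthausen (2014) and Bayati & Montanari (2011).

The coordinatewise maps in (1) are continuous and have linear growth. They preserve 2-Wasserstein convergence, and they turn $o(1)$ errors in $\|\cdot\|_n$ into $o(1)$ errors. Also $\|K\|_{\rm op}=O(1)$. So we may drop $o(1)$ errors as they arise. In particular, we may give $U$ i.i.d. $\mathcal N(0,1/d)$ entries. Normalizing its rows changes $U$ by $o(1)$ in operator norm and, by Assumption 2, changes $y$ by $o(1)$.

We maintain orthonormal vectors $e_1,\dots,e_j\in\mathbb R^n$, with limits $E_1,\dots,E_j$. We also maintain an orthonormal basis $\mathcal W$ of the span of $\beta$, the $\theta_i^0$, and the $U^\top e_l$. We reveal only the noise, the vectors $U^\top e_l$, and the vectors $Uw$ for $w\in\mathcal W$. The block of $U$ orthogonal to both families is then still Gaussian. At the start, the vectors $Uw$ have limits $Z,H_1^0,\dots,H_N^0$.

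Suppose that the next vector $c$ to be multiplied by $K$ has limit $C$. If $C$ is not in the span of the $E_l$, let $e_{j+1}$ be the normalized component of $c$ orthogonal to the $e_l$. The component of $U^\top e_{j+1}$ orthogonal to $\mathcal W$ is Gaussian, with norm $\sqrt\psi+o(1)$. Add its normalization $w$ to $\mathcal W$. Since $\langle Uw,e_l\rangle_n=\frac dn\langle w,U^\top e_l\rangle_d$,

$$Uw=e_{j+1}/\sqrt\psi+(\text{a fresh standard Gaussian vector})+o(1).$$

The variables $\mathsf GE_l$ are i.i.d. standard normal and independent of $(Z,\epsilon,(H_i^0)_i)$. So the limit of $Uw$ can be represented as $E_{j+1}/\sqrt\psi+\mathsf GE_{j+1}$.

In either case, $c$ is now within $o(1)$ of the span of the $e_l$. Hence

$$Kc=\frac nd\sum_{w\in\mathcal W}\langle c,Uw\rangle_n\,Uw+o(1).$$

The variable $C$ depends only on $\epsilon$, $Z$, the $H_i^0$ and the $\mathsf GE_l$. Expanding the sum therefore gives the limit $C+\sqrt\psi(\mathsf G+\mathsf G^*)C+\psi\mathsf PC=\mathsf KC$. This proves the claim.

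*Step 2: the test point.* By the same computation, the coordinates of $U^\top c$ in the basis $\mathcal W$ converge to the coordinates of $\mathsf JC$ in the basis $Z,(H_i^0)_i,(\mathsf GE_l)_l$. Thus $(\langle\beta,u\rangle,(\langle\theta_i^T,u\rangle)_i)$ converges in law to $(Z,(H_i^0+\sum_{t<T}\mathsf JC_i^t)_i)$. The projection $\Pi$ of one neuron is its linear regression on its own preactivation, and the same is true of $\mathsf P$ in the limit. It follows that $\mathbb EL(f_N^T)\to\mathcal L(F_N)$, where $F_N=\frac1N\sum_i\sigma(H_i^0+\sum_{t<T}\mathsf JC_i^t)$.

*Step 3: large width.* Solve (5) in each $L^2(\mathcal A\vee\mathcal B_i)$. These solutions are i.i.d. given $\mathcal A$. Comparing them with (9), exactly as in the proof of Lemma 1, gives $\|F_N-F\|_{L^2}\to0$. The hypotheses of Lemma 1 hold for some fixed $M$ with probability tending to one. So a large fixed width and any width $N(d)\to\infty$ give arbitrarily close values of $\mathbb EL$. ∎

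### B.2 Proof of the lower bound in Theorem 3

Consider a recursion in $L^2$ of the form

$$C^t=R_t\,\phi_t(H^t),\qquad H^{t+1}=\iota H^t+\mathsf KC^t,\qquad\iota\in\{0,1\}, \tag{10}$$

where $R_t$ is a function of $Y$ and of $\mathbb E_{\mathcal A}o_t(H^t)$, for some bounded function $o_t$. The recursion (5) has this form. Put $X_{t+1}=\mathsf J\bar C^t$. We use three further objects:

- $\mathcal A_t$, the $\sigma$-field generated by $Y,X_1,\dots,X_t$;
- $\mathcal B_t$, the $\sigma$-field generated by $H^0$ and the $\mathsf G\tilde C^s$ with $s<t$ (and $\mathcal B_{-1}$ is trivial);
- $\mathcal C_t$, the span of the $\bar C^s$ and $\tilde C^s$ with $s<t$.

**Lemma 6.** *The variables $H^t$ and $C^t$ are $\mathcal A_t\vee\mathcal B_t$-measurable. The variables $R_t$ and $\bar C^t$ are $\mathcal A_t$-measurable. Moreover*

$$\mathsf KC^t=C^t+X_{t+1}+\sqrt\psi\,\mathsf G^*C^t+\psi\,\mathsf P\tilde C^t+\sqrt\psi\,\mathsf G\tilde C^t, \tag{11}$$

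*where $\mathsf G^*C^t\in\mathcal C_t$, and $\mathsf P\tilde C^t$ is a linear combination of the generators of $\mathcal B_t$.*

**Proof.** Identity (11) is the definition of $\mathsf K$. Let $\mathcal V_t=\operatorname{span}(Z,H^0)+\mathsf G\mathcal C_t$. Assume inductively that $H^t$ is $\mathcal A_t\vee\mathcal B_t$-measurable and that $X_1,\dots,X_t\in\mathcal V_t$.

Since $\mathcal B$ is independent of $\mathcal A$, the operator $\mathbb E_{\mathcal A}$ sends $\mathcal A_t\vee\mathcal B$-measurable variables to $\mathcal A_t$-measurable ones. This gives the claims on $R_t$, $C^t$ and $\bar C^t$.

Thus $\bar C^t$ and $\tilde C^t$ are functions of $\epsilon$ and $\mathcal V_t$. Normal variables orthogonal to $\mathcal V_t$ are independent of them, so $\mathsf P\bar C^t$ and $\mathsf P\tilde C^t$ lie in $\mathcal V_t$. The second has no shared part. Since $\mathsf G^*=\mathsf G^*\mathsf P$ and $\mathsf G^*\mathcal V_t=\mathcal C_t$, we get $\mathsf G^*C^t\in\mathcal C_t$. Finally $X_{t+1}\in\mathcal V_{t+1}$, and (11) completes the induction. ∎

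Let $\mathcal O_t=\operatorname{span}(X_1,\dots,X_t)$. Let $\hat Z_t$ be the projection of $Z$ onto $\mathcal O_t$, and put

$$p_t=\mathbb E\hat Z_t^2,\qquad S^t=\frac{\mathbb E[Z-\hat Z_t\mid\mathcal A_t]}{1-p_t}.$$

The part of $\mathcal O_t$ orthogonal to $\hat Z_t$ is independent of $(Z,\hat Z_t,\epsilon)$. Hence $\mathbb E(S^t)^2=\mathcal I(p_t)$.

**Lemma 7.** *For any sequence $\bar C^t\in L^2(\mathcal A_t)$, we have $p_t<1$ and*

$$\frac{p_{t+1}}{1-p_{t+1}}=\psi\,\big\|\text{projection of }S^t\text{ onto }\operatorname{span}(\bar C^0,\dots,\bar C^t)\big\|_{L^2}^2 .$$

**Proof.** We have $p_0=0$. Assume $p_t<1$, so that $Z\notin\mathcal O_t$. Every $C\in L^2(\mathcal A_t)$ is a function of $\epsilon$, $Z$ and $\mathcal O_t$. So there is a unique number $\mu(C)$ with $\mathsf PC-\mu(C)Z\in\mathcal O_t$. Taking the inner product with $Z-\hat Z_t$ gives $\mu(C)=\mathbb E[CS^t]$.

By uniqueness, $\mathsf P\bar C^s-\mu(\bar C^s)Z\in\mathcal O_s$ for each $s\le t$. Thus $X_{s+1}$ equals $\sqrt\psi\,\mathsf G\bar C^s+\psi\mu(\bar C^s)Z$ modulo $\mathcal O_s$. Let $(E_j)$ be an orthonormal basis of $\operatorname{span}(\bar C^0,\dots,\bar C^t)$. Then $\mathcal O_{t+1}$ is spanned by the variables $\mathsf GE_j+\sqrt\psi\,\mu(E_j)Z$. These are observations of $Z$ in independent unit Gaussian noise. Their total signal-to-noise ratio is $\psi\sum_j\mu(E_j)^2$, and it equals $p_{t+1}/(1-p_{t+1})$. ∎

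**Lemma 8.** *The function $\mathcal I$ is nondecreasing and lower semicontinuous on $[0,1)$.*

**Proof.** For $q<q'$, couple the variables so that $W_q$, $W_{q'}-W_q$ and $Z-W_{q'}$ are independent. Then

$$\mathbb E\Big[\frac{Z-W_{q'}}{1-q'}\,\Big|\,Z,W_q,\epsilon\Big]=\frac{Z-W_q}{1-q}.$$

Also $W_q$ is independent of $(Z,\epsilon)$ given $W_{q'}$. So $S_q=\mathbb E[S_{q'}\mid Y,W_q]$, and Jensen's inequality gives monotonicity.

Next, $\mathcal I(q)$ is the supremum, over bounded continuous $\varphi$, of

$$\frac{2\,\mathbb E[\varphi(Y,W_q)(Z-W_q)]}{1-q}-\mathbb E\varphi(Y,W_q)^2 .$$

Each such expression is continuous in $q$. ∎

Now let $X$ be a standard normal variable in the range of $\mathsf P$, with $\mathbb E[XZ]=\sqrt p$. For $F=\sum_ka_kh_k(X)$,

$$\mathcal L(F)=(1-\alpha)\sum_{k\ge0}\Big[(a_k-g_kp^{k/2})^2+g_k^2(1-p^k)\Big]+\alpha a_1^2 .$$

Minimizing over the $a_k$ gives

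$$\min\{\mathcal L(F):F\text{ is a function of }X\}=\ell(p). \tag{12}$$

The function $\ell$ is continuous and nonincreasing.

**Proof that $L_T^{\rm fix}\ge\ell(q_T)$.** In (5), $\bar C^0$ is a multiple of $Y+b$ for a constant $b$. Since $\mathbb E[(Y+b)Z]=g_1$ and $\mathbb E(Y+b)^2\ge\operatorname{Var}Y$, Lemma 7 gives $p_1\le q_1$. Lemmas 7 and 8 then give $p_{t+1}\le\mathcal M(p_t)\le q_{t+1}$.

The argument of $\sigma$ in the definition of $F$ is $X_1+\dots+X_T$ plus a private normal variable. So $F$ is a function of one element of $\mathcal O_T$. That element is zero or has squared correlation at most $p_T$ with $Z$. By (12), $\mathcal L(F)\ge\ell(q_T)$. ∎

### B.3 Proof of the upper bound in Theorem 3

We first study a *reduced system*, which uses a different profile $o_t$ at each step:

$$R_0=Y+b,\quad R_t=-\mathbb E_{\mathcal A}o_t(H^t)\ \ (1\le t<T),\qquad C^t=R_t\,o_t'(H^t),\qquad H^{t+1}=\mathsf KC^t. \tag{13}$$

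Its output is $\mathbb E_{\mathcal A}o_T(\mathsf JC^{T-1})$. For $t<T$, the profile $o_t$ will be absolutely continuous, with a nonzero, compactly supported derivative in $L^2(\mathbb R)$. We will also have $R_t\ne0$ almost surely. At the end we merge the profiles into one AF.

**Lemma 9.** *In (13) we can write $H^t=\gamma_t+B_t$. Here $\gamma_t$ is a nondegenerate normal variable independent of $\mathcal A\vee\mathcal B_{t-1}$, and $B_t$ is $\mathcal A_t\vee\mathcal B_{t-1}$-measurable. The variables $\gamma_0,\dots,\gamma_t$ have the same span as the generators of $\mathcal B_t$. The $\tilde C^t$ are linearly independent.*

**Proof.** Take $\gamma_0=H^0$. Given $\mathcal A\vee\mathcal B_{t-1}$, the variables $\tilde C^s$ with $s<t$ are constant, while $\tilde C^t$ is a nonconstant function of $\gamma_t$. So $\tilde C^t$ has a nonzero component orthogonal to them. Let $\gamma_{t+1}$ be the image of this component under $\sqrt\psi\,\mathsf G$, and use (11). ∎

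In particular, $H^t$ has a density given $\mathcal A$. This density and its derivative are bounded by deterministic constants.

Call $H^t$ *complete* if the only $\mathcal A_t$-measurable $\Phi\in\bigcup_{r>1}L^r$ with $\mathbb E[\Phi\,\phi(H^t)]=0$ for all $\phi\in C_c^\infty(\mathbb R)$ is $\Phi=0$. In that case the variables $\mathbb E_{\mathcal A}\phi(H^t)$ are dense in $L^2(\mathcal A_t)$. Because the density is bounded, they remain dense if we require $\phi$ to vanish near $0$.

The next lemma is the main step. It shows that an arbitrarily small change of a profile passes completeness on to the next time.

**Lemma 10.** *Suppose that $o_0,\dots,o_{t-1}$ have been chosen and that $C^0,\dots,C^{t-1}$ have all moments. Let $\hat o$ be smooth, with a compactly supported derivative. Assume one of the following:*

- *$t=0$ and $\mathbb P(Y+b=0)=0$;*
- *$t\ge1$, $H^t$ is complete, and $|\mathbb E_{\mathcal A}\hat o(H^t)+1|\le1/4$.*

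*Then there is a function $\zeta\ge0$, supported in $[1,3]$ and of arbitrarily small $L^2(\mathbb R)$ norm, with the following property. For $o_t(h)=\hat o(h)+\int_0^h\zeta$, the variable $C^t$ has all moments and $H^{t+1}$ is complete.*

**Proof.** *Step 1: choice of $\zeta$.* Write $R=R_t$ and $X=X_{t+1}$. For all $\zeta$ of small enough norm, $\|C^t\|_{L^2}$ is bounded, and $R\in[1/2,3/2]$ if $t\ge1$. We have

$$H^{t+1}=R\,\zeta(H^t)+V,\qquad V=R\,\hat o'(H^t)+\mathsf JC^t+\sqrt\psi\,\mathsf G^*C^t .$$

The variable $\mathsf JC^t$ is normal with bounded variance. The variable $\mathsf G^*C^t$ is a bounded element of the fixed finite-dimensional space $\mathcal C_t$. So the $L^k$ norm of $|R|+|V|$ is at most a number $m_k$ that does not depend on $\zeta$.

Let $a_j=1+1/j$. Let $j(1),j(2),\dots$ be a sequence that visits each positive integer infinitely often. Choose $\lambda_1$ large and $\lambda_l\ge\max(\lambda_{l-1}^4,m_{4l^2}^4)$. Put

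$$w_l=\lambda_l^{-l-2},\qquad I_l=[a_{j(l)}+w_l,\ a_{j(l)}+2w_l],\qquad \zeta=\sum_{l\ge1}\lambda_l\mathbf 1_{I_l}.$$

We take the $\lambda_l$ large enough for the intervals to be disjoint. Then $\int\zeta^2=\sum_l\lambda_l^{-l}$ is as small as we wish. Also $\int\zeta^k<\infty$ for all $k$, so $C^t$ has all moments. By Markov's inequality,

$$\mathbb P\big(|R|+|V|>\lambda_l^{1/2}\big)\le\lambda_l^{-l^2}. \tag{14}$$

*Step 2: isolating one interval.* By (11) and Lemma 9,

$$V=R\,\hat o'(H^t)+X+c\gamma_t+W,$$

where $c$ is a constant and $W-\gamma_{t+1}$ is $\mathcal A_t\vee\mathcal B_{t-1}$-measurable. When $H^t=a$, the variable $V$ equals

$$V_a=X+W_a,\qquad W_a=R\,\hat o'(a)+c(a-B_t)+W .$$

Let $\Phi\in L^r(\mathcal A_{t+1})$, with $r>1$, be orthogonal to every $\phi(H^{t+1})$. Fix $\varphi\in C_c^\infty(\mathbb R\setminus\{0\})$, and let $\mathfrak n$ be the density of $\gamma_t$. Define

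$$Q(a,s)=\mathbb E\big[\Phi\,\mathfrak n(a-B_t)\,\varphi(R+sV_a)\big].$$

This function is smooth, because all the variables other than $\Phi$ have all moments. We split the identity $\mathbb E[\Phi\,\varphi(H^{t+1}/\lambda_l)]=0$ over three events.

- The event $H^t\in I_l$ contributes $\int_{I_l}Q(a,1/\lambda_l)\,da$, since $\gamma_t$ is independent of $(\Phi,R,B_t,X,W)$.
- The event $H^t\in\bigcup_{l'>l}I_{l'}$ contributes $O(w_{l+1})$, since the density of $H^t$ given $\mathcal A$ is bounded.
- On the remaining event, $|H^{t+1}|\le\lambda_l^{1/4}|R|+|V|$. As $\varphi$ vanishes near $0$, for large $l$ the integrand is zero outside the event in (14). By Hölder's inequality the contribution is $O(\lambda_l^{-l^2(1-1/r)})$.

Divide by $w_l$. For every integer $D\ge0$ we obtain $Q(a_{j(l)},1/\lambda_l)=O(\lambda_l^{-D})$ as $l\to\infty$. Each $j$ occurs infinitely often, so all derivatives of $Q(a_j,\cdot)$ vanish at $0$:

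$$\mathbb E\big[\Phi\,\mathfrak n(a_j-B_t)\,\varphi^{(D)}(R)\,(X+W_{a_j})^D\big]=0\qquad\text{for all }j,D. \tag{15}$$

In (15) we may replace $\varphi^{(D)}$ by any $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$. To see this, take the $D$-fold antiderivative of $\chi$ that vanishes near $0$, and cut it off smoothly at radius $A$. The $D$th derivative of the result is $\chi+O(1/A)$, uniformly.

*Step 3: induction on the degree.* Let $\Phi_D=\mathbb E[\Phi X^D\mid\mathcal A_t]$. This variable lies in $L^{r'}$ for $1<r'<r$. It also equals $\mathbb E[\Phi X^D\mid\mathcal A_t\vee\mathcal B]$. Suppose that $\Phi_0=\dots=\Phi_{D-1}=0$. The variables $R$, $B_t$ and $W_a$ are $\mathcal A_t\vee\mathcal B$-measurable. Expanding the power in (15) therefore leaves

$$\mathbb E\big[\Phi_D\,\chi(R)\,\mathfrak n(a_j-B_t)\big]=0\qquad\text{for all }j .$$

With $a$ in place of $a_j$, the left side is an entire function of $a$. The $a_j$ accumulate at $1$, so this function vanishes identically. Integrating in $a$ gives $\mathbb E[\Phi_D\,\chi(R)\,\phi(H^t)]=0$ for all $\phi\in C_c^\infty(\mathbb R)$.

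If $t\ge1$, take $\chi=1$ on $[1/2,3/2]$. Completeness of $H^t$ gives $\Phi_D=0$. If $t=0$, then $H^0$ is independent of $Y$, and so $\mathbb E[\Phi_D\,\chi(Y+b)]=0$ for all $\chi$. Since $\Phi_D$ is a function of $Y$, again $\Phi_D=0$.

Thus all the $\Phi_D$ vanish. As $X$ is normal, we can sum the exponential series in $L^1$ and get $\mathbb E[\Phi e^{isX}\mid\mathcal A_t]=0$ for all real $s$. Since $\mathcal A_t$ and $X$ generate $\mathcal A_{t+1}$, it follows that $\Phi=0$. ∎

**Lemma 11.** *For every $\delta>0$ there are a number $b$, profiles $o_0\in C_c^\infty(\mathbb R)$ and $o_1,\dots,o_{T-1}\in C_c^\infty(\mathbb R\setminus\{0\})$, and a finite trigonometric sum $o_T$, such that the output of (13) has $\mathcal L\le\ell(q_T)+\delta$. In addition:*

1. *$\int o_0=\mathbb E\,o_0(H^0)=0$;*
2. *the variables $\bar C^s,\tilde C^s$ with $s\le T-2$ are linearly independent, and $\mathsf J\tilde C^{T-1}\ne0$.*

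**Proof.** *Time $0$.* Choose $b$ close to $-\mathbb EY$, with $\mathbb P(Y+b=0)=0$. Apply Lemma 10 to any $\hat o$ with $\mathbb E\,\hat o'(H^0)=1$. Then $\bar C^0$ is a positive multiple of $Y+b$, so $p_1$ is as close to $q_1$ as we wish.

*Times $1\le t<T$.* We show that a positive multiple of $\bar C^t$ can be made arbitrarily close to any target $C^*\in L^2(\mathcal A_t)$. Since $H^t$ is complete, some $\phi\in C_c^\infty(\mathbb R\setminus\{0\})$ makes $\mathbb E_{\mathcal A}\phi(H^t)$ close to $C^*$. Let $\chi\in C_c^\infty(\mathbb R)$ equal $1$ near $0$. For small $\kappa>0$ put

$$\hat o(h)=-1+\chi(h/\kappa^2)+\kappa\int_0^h\phi .$$

This profile vanishes near $0$. The conditional density of $H^t$ and its derivative are bounded. Hence the term $\chi(h/\kappa^2)$ and, after integration by parts, its derivative both have conditional mean $O(\kappa^2)$. Therefore, uniformly,

$$-\mathbb E_{\mathcal A}\hat o(H^t)=1+O(\kappa),\qquad \mathbb E_{\mathcal A}\hat o'(H^t)=\kappa\,\mathbb E_{\mathcal A}\phi(H^t)+O(\kappa^2).$$

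Apply Lemma 10 with $\|\zeta\|_{L^2(\mathbb R)}\le\kappa^2$. Then $\bar C^t/\kappa=\mathbb E_{\mathcal A}\phi(H^t)+O(\kappa)$, and $H^{t+1}$ is complete.

For $t\le T-2$, choose a target close to $S^t$ and outside the span of the earlier $\bar C^s$. This is possible because $L^2(\mathcal A_t)$ is infinite-dimensional. By Lemma 7, $p_{t+1}$ is then as close to $\mathcal M(p_t)$ as we wish.

For $t=T-1$, apply Lemma 7 with $S^t$ as the last input. It gives $C^*\in\operatorname{span}(\bar C^0,\dots,\bar C^{t-1},S^t)$ such that $\mathsf JC^*$ has squared correlation $\mathcal M(p_t)$ with $Z$. If this number is zero, take $C^*=\bar C^0$. Use $C^*$ as the target.

By Lemma 8, these choices make the squared correlation of $X_T$ with $Z$ arbitrarily close to $q_T$.

*Smoothing.* Cut off and mollify the profiles, in the order $t=T-1,\dots,0$. Because $H^t$ has a bounded conditional density, the map $H\mapsto C$ in (13) changes arbitrarily little at the point $H^t$. Once the profile is in $C_c^\infty$, this map is Lipschitz on $L^2$ for $t\ge1$. We choose each accuracy after the later Lipschitz constants are known. All the $C^t$ then change arbitrarily little in $L^2$. Property 2 held before smoothing, by construction and by Lemma 9. It survives because it is an open condition.

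For property 1, note that only $o_0'$ enters (13). Subtract the Gaussian mean of $o_0$ before the cutoff. After smoothing, cancel the integral with a low, distant bump. Then cancel the small remaining Gaussian mean with a small multiple of a fixed function of integral zero.

*The output.* We have $\mathsf JC^{T-1}=X_T+\mathsf J\tilde C^{T-1}$, and the second term is a private normal variable. Gaussian smoothing maps the finite trigonometric sums onto themselves. These sums are dense in the square-integrable functions of $X_T$. Now apply (12). ∎

**Proof that $L_T^{\rm fix}\le\ell(q_T)$.** Take the profiles of Lemma 11. Let $\Lambda_1\to\infty$ and $\Lambda_{t+1}=\Lambda_t^5$. Fix a nonzero $\chi\ge0$ in $C_c^\infty(\mathbb R)$, and define

$$\sigma(h)=c\,\chi(h)+\frac{\Lambda_1}{\eta}\,o_0(h)+\sum_{t=1}^{T-1}\frac{\Lambda_t^3}{\sqrt\eta}\,o_t\Big(\frac h{\Lambda_t}\Big)+o_T\Big(\frac h{\Lambda_T}\Big). \tag{16}$$

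Choose $c$ so that $\mathbb E\sigma(H^0)=-b$. Property 1 and the Gaussian tail bound give $c=O(1)$. This AF is admissible.

Write $H_\sigma^t,C_\sigma^t$ for the solution of (5), and keep $H^t,C^t$ for that of (13). We claim that, for $t<T$,

$$H_\sigma^t/\Lambda_t\to H^t\ \ (t\ge1),\qquad C_\sigma^t/\Lambda_{t+1}\to C^t$$

in $L^2$, and that the left sides are bounded in every $L^k$.

At time $0$ the residual is exactly $Y+b$. The sum in (16) vanishes unless $|H^0|$ is at least of order $\Lambda_1$. This proves the claim for $C_\sigma^0$.

Suppose that the claim holds for $C_\sigma^0,\dots,C_\sigma^{t-1}$. Then $H_\sigma^t/\Lambda_t\to H^t$, because $\mathsf K$ is bounded. For the higher moments use (11). The normal terms have bounded variance. The term with $\mathsf G^*$ is an $L^2$-bounded combination of the rescaled $\bar C_\sigma^s,\tilde C_\sigma^s$ with $s<t-1$. Its coefficients are bounded, because the limits of these variables are linearly independent.

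Now evaluate (16) and its derivative at $H_\sigma^t$.

- The terms with index less than $t$, the term $c\chi$, and the last term are uniformly $o(\Lambda_t^3)$. Their derivatives are uniformly $o(\Lambda_t^2)$.
- The terms with index strictly between $t$ and $T$ are of size polynomial in $\Lambda_1$, as are their derivatives. They vanish unless $|H_\sigma^t|/\Lambda_t$ is at least of order $\Lambda_t^4$. By the moment bounds, they tend to zero in every $L^k$.

Since $Y/\Lambda_t^3\to0$, we obtain

$$C_\sigma^t=-\Lambda_t^5\Big(\mathbb E_{\mathcal A}\big[o_t(H_\sigma^t/\Lambda_t)\big]\,o_t'(H_\sigma^t/\Lambda_t)+o(1)\Big)$$

in every $L^k$. This completes the induction.

Finally let $H=H^0+\sum_{t<T}\mathsf JC_\sigma^t$. Then $H/\Lambda_T\to\mathsf JC^{T-1}$. By property 2, given $\mathcal A$ the variable $H$ is normal with standard deviation of order $\Lambda_T$. Its conditional density is $O(\Lambda_T^{-1})$, and the derivative of that density is $O(\Lambda_T^{-2})$.

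In $\mathbb E_{\mathcal A}\sigma(H)$, the first term of (16) therefore contributes $O(1/\Lambda_T)$. The second contributes $O(\Lambda_1/\Lambda_T^2)$, because $\int o_0=0$. The term with index $t$ contributes $O(\Lambda_t^4/\Lambda_T)$. All of these tend to zero. So $F$ converges in $L^2$ to the output of (13). Proposition 2 and Lemma 11 finish the proof. ∎

### B.4 Proof of Theorem 4

A *ripple* is a nonconstant real trigonometric polynomial $\pi$ of period $1$. Its *slope law* is the law of $\pi'$ at a uniform point of $[0,1]$. This law has no atoms.

**Lemma 12.** *Let $v$ be a random vector in $\mathbb R^n$ whose coordinates are almost surely nonzero. Let $\Psi$ be a bounded symmetric Borel function, and let $\delta>0$. There are a ripple $\pi$ and a finite trigonometric sum $o$ such that*

$$F(v)=\mathbb E_\xi\,o\Big(\sum_k\xi_kv_k\Big)$$

*satisfies $\|F(v)-\Psi(v)\|_{L^2}\le\delta$, where the $\xi_k$ are i.i.d. with the slope law of $\pi$.*

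**Proof.** Let $\nu$ range over the centered, compactly supported probability densities on $\mathbb R$. Put $\Phi_\nu(v)=\prod_k\hat\nu(v_k)$, where $\hat\nu$ is the characteristic function. These functions are symmetric and vanish at infinity. Convolution and reflection of densities show that they are closed under products and conjugation. Dilation shows that they have no common zero.

They also separate vectors up to permutation. Suppose that $\Phi_\nu(v)=\Phi_\nu(v')$ for all $\nu$. Using dilations, $\xi\cdot v$ and $\xi\cdot v'$ have the same law when the $\xi_k$ are i.i.d. with density $\nu$. For each $m\ge2$, some $\nu$ has a nonzero $m$th cumulant; a centered exponential law, truncated far enough out, is an example. Hence $\sum_kv_k^m=\sum_k(v_k')^m$ for all $m\ge2$. So the measures $\sum_kv_k^2\delta_{v_k}$ and $\sum_k(v_k')^2\delta_{v_k'}$ agree, and $v'$ is a permutation of $v$.

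By the Stone–Weierstrass theorem on $\mathbb R^n$ modulo permutations, $\Psi(v)$ is close in $L^2$ to a finite sum $\operatorname{Re}\sum_ja_j\Phi_{\nu_j}(v)$. We now merge the $\nu_j$ into one law.

Let $\nu$ be the mixture that gives weight $w_j\propto\kappa^{-j}$ to the dilation of $\nu_j$ by $\lambda^j$. Let $o(h)=\operatorname{Re}\sum_ja_jw_j^{-n}e^{ih/\lambda^j}$. For $\xi_k$ i.i.d. with law $\nu$,

$$\mathbb E_\xi\,o(\xi\cdot v)=\operatorname{Re}\sum_ja_j\prod_k\frac{\hat\nu(v_k/\lambda^j)}{w_j}.$$

For $s\ne0$, the Riemann–Lebesgue lemma gives

$$\frac{\hat\nu(s/\lambda^j)}{w_j}\longrightarrow\hat\nu_j(s)+\sum_{j'<j}\kappa^{j-j'}\qquad(\lambda\to\infty),$$

and the left side is bounded by $1/w_j$. Choose $\kappa$ small and then $\lambda$ large.

Finally, approximate the quantile function of $\nu$ in $L^1[0,1]$ by a nonzero trigonometric polynomial of mean zero, and let $\pi$ be its antiderivative. Bounded convergence completes the proof. ∎

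**Lemma 13.** *Suppose that $u_1,\dots,u_n$ satisfy no nontrivial integer relation. Let $\vartheta$ be a random vector such that $\langle\vartheta,w\rangle$ has a density for every $w\ne0$. As $\omega\to\infty$, the pair $(\vartheta,(\omega\langle\vartheta,u_k\rangle\bmod1)_k)$ converges in law to $\vartheta$ together with an independent uniform point of the torus.*

**Proof.** Let $w$ be a nontrivial integer combination of the $u_k$, and let $\varphi$ be bounded. Then $\mathbb E[\varphi(\vartheta)e^{is\langle\vartheta,w\rangle}]\to0$ as $s\to\infty$, by the Riemann–Lebesgue lemma. So all nontrivial Fourier coefficients vanish in the limit. ∎

**Proof of Theorem 4.** The samples are exchangeable. By approximating and then symmetrizing, we may assume that $a$ is bounded and uniformly continuous, as a function of $y$, $z$ and the off-diagonal entries of $K$. Let $\delta'>0$.

*Step 1: a code for the sample.* For a positive integer $Q$, put $\hat K_{jk}=\lfloor QK_{jk}\rfloor$ and $\hat y_k=\lfloor Qy_k\rfloor$. For $\kappa\in(0,1)$, let $\mathcal G$ be the event that:

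- the numbers $\hat K_{jk}$ with $j<k$ are distinct;
- $\operatorname{dist}(QK_{jk},\mathbb Z)\ge\kappa$ for all $j\ne k$;
- $|y_k|\le Q$ and $|z_k|\ge\kappa$ for all $k$.

Choose $Q$ large and then $\kappa$ small. We can ensure that $|a(\hat K/Q,\hat y/Q,z)-a(K,y,z)|\le\delta'$ and $2\|a\|_\infty\mathbb P(\mathcal G^c)^{1/2}\le\delta'$.

The *signature* of sample $k$ consists of $\hat y_k$ and the set $\{\hat K_{jk}:j\ne k\}$. Finitely many signatures can occur on $\mathcal G$. Number them by positive integers, and let $s_k$ be the number of the signature of sample $k$.

Fix $b>2Q^2/\kappa$ with $\mathbb P(y_1=-b)=0$, and set $v^{(k)}=((y_j+b)K_{jk})_{j\le n}$. On $\mathcal G$ we have $|K_{jk}|\le1-\kappa/Q$ for $j\ne k$. So the largest coordinate of $v^{(k)}$ is $y_k+b$. The other coordinates satisfy $\lfloor Qv_j^{(k)}/b\rfloor=\hat K_{jk}$. Thus the unordered coordinates of $v^{(k)}$ determine $y_k$ and $s_k$.

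For $c\in(0,1)$ there is therefore a bounded symmetric Borel function $\Psi_1$ such that

$$m_k:=y_k-\Psi_1(v^{(k)})\quad\text{equals}\quad(2/\kappa)^{s_k}+c\quad\text{on }\mathcal G .$$

We let $c$ enter $\Psi_1$ as an additive constant, and choose it so that $m_k\ne0$ almost surely.

On $\mathcal G$ we have $|m_kz_k|\in[\kappa m_k,m_k]$. These intervals are disjoint for different signatures, so the number $m_kz_k$ determines both $s_k$ and $z_k$. Moreover, $\hat K_{jk}$ is the only common element of the sets in the signatures of $j$ and $k$. Hence the unordered coordinates of $m\circ z$ determine $(\hat K,\hat y,z)$ up to relabelling. There is thus a symmetric Borel function $\Psi_2$, bounded by $\|a\|_\infty$, with

$$\Psi_2(m\circ z)=a(\hat K/Q,\hat y/Q,z)\quad\text{on }\mathcal G .$$

*Step 2: approximation.* Apply Lemma 12 to $\Psi_2$ and $m\circ z$, obtaining $\pi_2,o_2,F_2$. The function $F_2$ is Lipschitz. Then apply the lemma to $\Psi_1$ and $v^{(1)}$ with much finer accuracy, obtaining $\pi_1,o_1,F_1$. By exchangeability, the same accuracy holds for every $v^{(k)}$. With $m_k'=y_k-F_1(v^{(k)})$, we get

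$$\|F_2(m'\circ z)-a(K,y,z)\|_{L^2}\le4\delta'. \tag{17}$$

After adding a tiny constant to $o_1$, we may also assume that $m_k'\ne0$ almost surely.

*Step 3: the AF.* For large $\Lambda$, and $\omega_1,\omega_2\ge\Lambda^3$, define

$$\sigma(h)=\begin{cases}-b+\dfrac{\Lambda}{\eta\omega_1}\,\pi_1(\omega_1h),&|h|\le2\sqrt d,\\[2mm] o_1(h/\Lambda)+\dfrac{\Lambda^3}{\eta\omega_2}\,\pi_2(\omega_2h),&3\sqrt d\le|h|\le\Lambda^2,\\[2mm] o_2(h/\Lambda^3),&|h|\ge2\Lambda^2.\end{cases}$$

Join the three expressions with a smooth partition of unity. The AF is admissible, and $\|\sigma\|_\infty$ is bounded independently of $\Lambda,\omega_1,\omega_2$.

Fix a sample and a test point outside a null set. The $u_k$ then satisfy no integer relation, and all of $y_k+b$, $m_k'$ and $z_k$ are nonzero. We follow (4) in the iterated limit in which $\omega_1\to\infty$ first, then $\omega_2\to\infty$, and finally $\Lambda\to\infty$. Probabilities refer to $\theta^0$.

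All initial preactivations lie in the first region, so $f_\infty^0\to-b$. By Lemma 13, as $\omega_1\to\infty$ the vector $\theta^1$ converges in law to

$$\vartheta=\theta^0+\Lambda V_1,\qquad V_1=\sum_k(y_k+b)\,\xi_k\,u_k .$$

Here the $\xi_k$ are i.i.d. with the slope law of $\pi_1$, and are independent of $\theta^0$. So Lemma 13 also applies to $\vartheta$. As $\omega_2\to\infty$, the numbers $\pi_2'(\omega_2\langle\vartheta,u_k\rangle)$ become i.i.d. variables $\xi_k'$ with the slope law of $\pi_2$.

Each $\langle V_1,u_k\rangle$ is almost surely nonzero. With probability tending to one, all training preactivations at time $1$ therefore lie in the second region. Since $\sigma$ is uniformly bounded,

$$f_\infty^1(x_k)\to\mathbb E\,o_1(\langle V_1,u_k\rangle)=F_1(v^{(k)}),\qquad \theta^2/\Lambda^3\Rightarrow V_2=\sum_km_k'\,\xi_k'\,u_k .$$

The numbers $\langle V_2,u_k\rangle$ and $\langle V_2,u\rangle$ are also almost surely nonzero. With probability tending to one, the training and test preactivations at time $2$ are larger than $3\Lambda^2$ in absolute value. In the third region $\sigma'=O(\Lambda^{-3})$, so the remaining $T-2$ steps move such a neuron by $o(1)$. Hence

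$$f_\infty^T(x)\to\mathbb E\,o_2(\langle V_2,u\rangle)=F_2(m'\circ z).$$

Precisely, $\lim_\Lambda\limsup_{\omega_2}\limsup_{\omega_1}$ of the absolute difference is zero. The difference is uniformly bounded, so the reverse Fatou lemma gives the same statement in $L^2$. Together with (17), this proves the first claim. The second follows from (8), applied with the rule $f^\star$. ∎

### B.5 Proof of Theorem 5

Treat the entries $K_{jk}$ with $j<k$ as coordinates. Let $\mathcal U$ be the open set of triples $(K,z,y)$ for which the Gram matrix of $u_1,\dots,u_n,u$ is positive definite. Since $n+1\le d$, the pair $(K,z)$ has a density proportional to a power of the determinant of that matrix. Given the inputs, $y\sim\mathcal N(0,K+\tau^2I)$. So $(K,z,y)$ has a positive continuous density $\mathfrak p$ on $\mathcal U$. Define

$$\square=\frac{\partial^2}{\partial K_{12}\,\partial K_{34}}-\frac{\partial^2}{\partial K_{14}\,\partial K_{23}}.$$

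*Every one-step predictor solves $\square f=0$.* Let $h_0=\langle\theta^0,u\rangle$ and $h_k=\langle\theta^0,u_k\rangle$. The function $f_\infty^0$ is a constant $-b$, and so

$$f_\infty^1(x)=\mathbb E_{\theta^0}\,\sigma\Big(h_0+\eta\sum_k(y_k+b)\,z_k\,\sigma'(h_k)\Big).$$

For fixed $(z,y)$, the integrand is a continuous function of $h$ on a compact cube, and it does not involve $K$. It is therefore a uniform limit of polynomials in $h$.

For a homogeneous polynomial $P$, the expectation $\mathbb EP(h)$ is a constant multiple of its value for $\theta^0\sim\mathcal N(0,I_d)$. In the Gaussian case, $\partial_{K_{jk}}\mathbb EP(h)=\mathbb E\,\partial_j\partial_kP(h)$ for $j\ne k$. Both terms of $\square\,\mathbb EP(h)$ then equal $\mathbb E\,\partial_1\partial_2\partial_3\partial_4P(h)$, and they cancel. Passing to the limit,

$$\int f_\infty^1\,\square\varphi=0\qquad\text{for all }\varphi\in C_c^\infty(\mathcal U).$$

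*The Bayes predictor does not.* Here $f^\star$ is a positive multiple of $\bar f=z^\top(K+\tau^2I)^{-1}y$. The coefficient of $z_1y_4$ in $\bar f$ is $G=[(K+\tau^2I)^{-1}]_{14}$. The cubic part of the Taylor series of $G$ at $K=I$ is $-(1+\tau^2)^{-4}[(K-I)^3]_{14}$. In the sum over walks of length three from $1$ to $4$, the monomial $K_{12}K_{23}K_{34}$ occurs once and $K_{14}K_{23}^2$ does not occur. Thus

$$\partial_{K_{23}}\square G\,\big|_{K=I}=-(1+\tau^2)^{-4}\ne0 .$$

We can therefore fix $\varphi\in C_c^\infty(\mathcal U)$ with $\int f^\star\,\square\varphi=1$.

The random variable $\Xi=\square\varphi/\mathfrak p$ is bounded, and it satisfies $\mathbb E[\Xi(f^\star-f_\infty^1)]=1$ for every AF and every $\eta$. Cauchy–Schwarz and (8) give

$$L_1^{(n,d)}\ \ge\ L_{\rm Bayes}+\frac{1-\alpha}{\mathbb E\,\Xi^2}.\qquad∎$$
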